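\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\U}{\mathcal{U}_1}
\newcommand{\D}{\mathcal{D}}

\title{A classification of the margins on which angular-radial models extrapolate, for copulas with a continuous gauge function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
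The semi-parametric angular-radial (SPAR) model extrapolates a multivariate density by fitting a generalised Pareto (GP) tail on each ray from an origin. Its success depends on the margins, and Laplace margins have been recommended on the basis of sufficient conditions and examples. We give necessary and sufficient conditions, in any dimension $d\ge2$. We assume that the copula density is positive and continuous with a finite continuous gauge function $g$, that the marginal densities are positive and continuous on intervals, and that the origin is interior. Nothing is assumed about the marginal tails. The model is called accurate if GP tails with bounded shape can reproduce the radial density and survivor function to within factors $n^{o(1)}$, on all rays, between the marginal probability levels $n^{-1}$ and $n^{-T}$. We prove that this holds for every $T>1$ in exactly three situations. In the first, every marginal log-density is regularly varying with index one in both tails, and $g$ is unrestricted. In the second, the tails are of a common long-tailed type with index $\xi_m\ge0$, and $g=(1+d\xi_m)\|\cdot\|_\infty-\xi_m\|\cdot\|_1$. For $\xi_m>0$ this is the gauge of a t copula. In the third, the tails are of a common short-tailed type with index $\xi_m\le0$, and $g=(1+\xi_m)\|\cdot\|_\infty-\xi_m\|\cdot\|_1$. Thus, outside two one-parameter families of gauges, margins with Laplace-type tails are the only ones on which the model is accurate, whatever method is used to fit it. We also classify the distributions for which it is accurate in a single orthant.
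\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Motivation}
An offshore structure may have to survive the conditions expected once in ten thousand years, while its design rests on twenty-five years of hourly observations. If $n$ is the sample size, the events of interest then have probability close to $n^{-1.5}$. They may lie in any direction in the space of environmental variables, and the extremal dependence class is usually unknown. The semi-parametric angular-radial (SPAR) model of Mackay and Jonathan (2023) was introduced for such problems. It writes the density in polar coordinates and replaces the tail of the radius, at each angle, by a generalised Pareto (GP) distribution. Flexible methods for fitting and checking it are now available (Murphy-Barltrop et al., 2026; Mackay et al., 2026). Related angular-radial models are studied by Wadsworth et al.\ (2017), Papastathopoulos et al.\ (2023) and Wadsworth and Campbell (2024).

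A transformation of the margins does not preserve rays. One copula therefore has a different SPAR model on each choice of margins, and Mackay and Jonathan asked which choice should be made. They gave sufficient conditions for Laplace margins, and exhibited difficulties with long-tailed and short-tailed margins. Their examples also contain exceptions. The t distribution is described well on its own long-tailed margins. For the logistic copula on Pareto margins, the angular factor in the density has a finite non-zero limit at the axes only when the dependence parameter equals two. For independent variables on short-tailed GP margins, the radial shape parameter is continuous only when the margins are uniform. This leaves two questions. Are Laplace tails necessary, or merely convenient? Are the exceptions accidents?

We answer both questions for copulas with a finite continuous gauge function, which is the usual setting of geometric extreme value theory (Balkema and Nolde, 2010; Nolde and Wadsworth, 2022). We ask only that some choice of GP parameters, with bounded shape, gets the order of magnitude right on all rays, over a range of probabilities from $n^{-1}$ to $n^{-T}$. Theorem \ref{thm:sphere} shows that this is possible for all $T$ in precisely three cases. As in the univariate theory, they correspond to exponential, long and short tails. Unlike in the univariate theory, the three cases are of very different sizes. Exponential tails admit every gauge. Long and short tails admit one gauge for each value of the tail index. The three exceptions above are instances of this rigidity, or of its version for one orthant.

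The reason is geometric. Transfer a ray to the Laplace scale and view it from a distance. If the original tails are exponential, it is still a ray. If they are long, it follows an axis and then turns to run parallel to a diagonal. If they are short, it follows a diagonal and then turns to run parallel to an axis. A GP tail cannot register such a turn, so the dependence structure has to cancel it exactly.

The study of probabilities of order $n^{-T}$ through their logarithms is due in this context to de Valk (2016a,b). The first of these papers explains why the univariate GP approximation is restrictive over this range, and is the closest earlier work to our Section \ref{sec:types}. The gauge in our long-tailed case is also known. Balkema et al.\ (2010) found the corresponding limit set when heavy-tailed homothetic densities are moved to light-tailed margins. What is new here is the necessity of the three cases, with no prior condition on the marginal tails. We know of no earlier classification of this kind.

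\subsection{Definition of accuracy}\label{sec:def}
Let $\bX\in\mathbb{R}^d$, $d\ge2$, have marginal distribution functions $F_j$. Let $F_L$ be the standard Laplace distribution function, and put $\psi_j=F_L^{-1}\circ F_j$, $\psi(\bx)=(\psi_1(x_1),\dots,\psi_d(x_d))$ and $\bY=\psi(\bX)$. Unless we say otherwise, the following assumptions are in force.
\begin{enumerate}[({B}1)]
\item Each $X_j$ has a density $f_j$ that is continuous and positive on an open interval containing $0$, and vanishes outside it.
\item $\bY$ has a continuous positive density, and $\log f_{\bY}(\by)=-g(\by)+o(\|\by\|_\infty)$ as $\|\by\|_\infty\to\infty$, where $g:\mathbb{R}^d\to\mathbb{R}$ is continuous and positively homogeneous of order one.
\end{enumerate}
Assumption (B1) places the origin at an arbitrary interior point of the support. Assumption (B2) concerns only the copula, and $g$ is its gauge function. Laplace's method, applied to the margins of $\bY$, gives the familiar constraints
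\begin{equation}\label{eq:face}
\inf\{g(\by):y_j=1\}=\inf\{g(\by):y_j=-1\}=1,\qquad j=1,\dots,d.
\end{equation}
In particular $g\ge\|\cdot\|_\infty$. We write $\be_j$ for the coordinate vectors, and $\Gamma\ge1$ for the largest of the $2d$ numbers $g(\pm\be_j)$.

We use the continuous density $f_{\bX}(\bx)=f_{\bY}(\psi(\bx))\prod_j\psi_j'(x_j)$. Let $\U$ be the $L^1$ unit sphere, and $\U^+$ its intersection with $[0,\infty)^d$. For $\bw\in\U$ define
\[
p(r,\bw)=r^{d-1}f_{\bX}(r\bw),\qquad S(r,\bw)=\int_r^\infty p(s,\bw)\,ds.
\]
After division by the angular density, these are the conditional density and survivor function of the radius. The \emph{level} of $\bx$ is $\|\psi(\bx)\|_\infty$. At level $L$, the most extreme coordinate has tail probability $e^{-L}/2$. For large $L$, each ray reaches level $L$ at a unique radius $\mu_L(\bw)$. It therefore meets the shell
\[
\D(L,T)=\{\bx:L\le\|\psi(\bx)\|_\infty\le TL\}
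\]
in the interval $[\mu_L(\bw),\mu_{TL}(\bw)]$. A \emph{GP tail} with threshold $\mu$ and shape $\xi$ is a pair of functions
\[
\hat S(r)=A\left(1+\xi\frac{r-\mu}{\sigma}\right)_+^{-1/\xi},\qquad \hat p(r)=-\hat S'(r),\qquad r\ge\mu,
\]
where $A,\sigma>0$, with the usual interpretation at $\xi=0$. A SPAR model assigns a GP tail to each ray.

\begin{definition}[Accuracy]\label{def:acc}
Let $T>1$ and $\mathcal{W}\subseteq\U$. The SPAR model is \emph{$T$-accurate on $\mathcal{W}$} if there is $B<\infty$ with the following property. For all large $L$ and all $\bw\in\mathcal{W}$ there is a GP tail with threshold $\mu_L(\bw)$ and shape $|\xi|\le B$, such that
\begin{equation}\label{eq:acc}
\sup_{\bw\in\mathcal{W}}\ \sup_{r\bw\in\D(L,T)}\left\{\left|\log\frac{\hat p(r)}{p(r,\bw)}\right|+\left|\log\frac{\hat S(r)}{S(r,\bw)}\right|\right\}=o(L),\qquad L\to\infty.
\end{equation}
A logarithm that is undefined counts as infinite.
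\end{definition}

With $L=\log n$, the definition tolerates errors by factors $n^{o(1)}$. The parameters may be chosen with full knowledge of the distribution, separately for each ray and each level. Lower thresholds give nothing new, by the threshold stability of the GP family, and higher thresholds leave part of the shell without a model. The second term in \eqref{eq:acc} prevents a GP tail from matching the density while placing too much mass further out, or outside the support. The choice of norm for the radius is immaterial, since it only rescales $r$ and $p$ on each ray.

\subsection{Outline of the paper}
Section \ref{sec:types} shows that accuracy on a coordinate axis restricts the marginal tail to three types. Section \ref{sec:mix} shows that different types cannot be combined. The classification is stated in Section \ref{sec:class}, where it is applied to standard copulas and the role of (B2) is examined. Section \ref{sec:disc} contains the conclusions. All proofs are given in Appendix \ref{app}.

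\section{Three types of marginal tail}\label{sec:types}
Each variable has an upper and a lower tail. For one such tail, and large $y$, let $Q(y)=|\psi_j^{-1}(\pm y)|$ be the distance from the origin to the quantile at level $y$. Let $b=\lim_{y\to\infty}Q(y)\le\infty$. We write $RV_1$ for the positive functions that are regularly varying at infinity with index one.

\begin{definition}[Type and index of a tail]\label{def:type}
Consider the following three possibilities, each with an associated function $\Lambda$.
\begin{center}
\begin{tabular}{lll}
\emph{Exponential:} & $Q\in RV_1$, & $\Lambda=0$.\\
\emph{Long:} & $b=\infty$ and $\log Q\in RV_1$, & $\Lambda=\log Q$.\\
\emph{Short:} & $b<\infty$ and $-\log(b-Q)\in RV_1$, & $\Lambda=\log(b-Q)$.
\end{tabular}
\end{center}
The tail is of the named type if, in addition, $\Lambda(y)=O(y)$ and $\log Q'(y)=\Lambda(y)+o(y)$. Its \emph{index} is $\lim_{y\to\infty}\Lambda(y)/y$, when this limit exists.
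\end{definition}

We have $f_j(\pm Q(y))=e^{-y}/(2Q'(y))$. Also, if $-\log f_j(\pm x)$ is in $RV_1$, then the logarithm of the tail probability is asymptotic to $\log f_j(\pm x)$. It follows that a tail is of exponential type if and only if $-\log f_j(\pm x)$ is in $RV_1$.

\begin{example}
A GP tail with shape $\xi_m$ is of long, exponential or short type when $\xi_m$ is positive, zero or negative, and its index is $\xi_m$. Laplace and logistic tails, and upper gamma tails, are of exponential type. The choice $Q(y)=\exp(y/\log y)$ gives a long tail with index zero. Normal tails, and the upper tails of lognormal distributions and of Weibull distributions with shape other than one, belong to none of the types.\hfill$\blacksquare$
\end{example}

\begin{proposition}[Accuracy on an axis]\label{prop:axis}
Let $\be=\pm\be_j$, and suppose that the SPAR model is $T$-accurate on $\{\be\}$ for some $T>1$. Then the corresponding tail of $X_j$ is of exponential, long or short type. If it is long, then $\limsup_{y\to\infty}\Lambda(y)/y<g(\be)/(d-1)$.
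\end{proposition}

The proof follows the product of the fitted shape and the level. This product grows in proportion to the level, up to a small error. It must therefore tend to $0$, to $+\infty$ or to $-\infty$.

\section{Effects of combining different tails}\label{sec:mix}
On each of the three types of tail, the radius advances with the level in a characteristic way. The next lemma describes what a GP tail can do in each case.

\begin{lemma}[Limiting profiles of GP tails]\label{lem:prof}
Let $J\subset(0,\infty)$ be a compact interval and let $L_n\to\infty$. Let $r_n:J\to(0,\infty)$ be increasing functions that satisfy one of the following for all $t\in J$, with constants $R_n$, $A_n$ and $\Lambda_n$:
\begin{enumerate}
\item[(E)] $r_n(t)=R_n(t+o(1))$;
\item[(L)] $\log r_n(t)=A_n+\Lambda_n(t+o(1))$, where $\Lambda_n\to+\infty$;
\item[(S)] $\log(R_n-r_n(t))=A_n+\Lambda_n(t+o(1))$, where $\Lambda_n\to-\infty$.
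\end{enumerate}
Let $(\hat S_n,\hat p_n)$ be GP tails that are positive on $r_n(J)$ and have bounded shapes $\xi_n$. Suppose that, for constants $C_n$ and a continuous non-constant function $k$ on $J$, either
\begin{enumerate}[(a)]
\item $-\log\hat S_n(r_n(t))=C_n+L_n(k(t)+o(1))$; or
\item $-\log\hat p_n(r_n(t))=C_n+L_n(k(t)+o(1))$, with $\Lambda_n=o(L_n)$ in case (S).
\end{enumerate}
In case (E), the sequence $\xi_nL_n$ is bounded. In cases (L) and (S), the ratio $\xi_nL_n/\Lambda_n$ eventually stays in a compact subset of $(0,\infty)$. Moreover, $k$ is affine with positive slope on the set $\{k>\min k\}$ in case (L), and on the set $\{k<\max k\}$ in case (S).
\end{lemma}

If two variables have tails of different types, there are rays along which first one and then the other becomes extreme. The two stretches require incompatible shape parameters. This gives the following result, in which $\Lambda_j$ refers to the upper tail of $X_j$.

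\begin{proposition}[Compatibility of tails]\label{prop:mix}
Suppose that the SPAR model is $T$-accurate on $\U^+$ for some $T>\Gamma$. Then the $d$ upper tails are of the same type. If they are long or short, then every ratio $\Lambda_i(y)/\Lambda_j(y)$ is bounded as $y\to\infty$.
\end{proposition}

\section{Effects of the choice of margin}\label{sec:class}
\subsection{The classification}
We start with one orthant, and write $\gamma_j=g(\be_j)$. Other orthants are covered by changes of sign.

\begin{theorem}[One orthant]\label{thm:orthant}
Under (B1) and (B2), the following statements are equivalent.
\begin{enumerate}[(i)]
\item The SPAR model is $T$-accurate on $\U^+$ for every $T>1$.
\item It is $T$-accurate on $\U^+$ for some $T>\Gamma$.
\item Either the $d$ upper tails are all of exponential type, or the following holds. They are all long or all short, the functions $\Lambda_j/\gamma_j$ are asymptotically equivalent, $\Lambda_j(y)/(\gamma_jy)$ has a limit $\eta$, and
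\begin{equation}\label{eq:rigid}
g(\by)=(1+\eta)\max_j\gamma_jy_j-\eta\sum_{j=1}^d\gamma_jy_j,\qquad\by\in[0,\infty)^d.
\end{equation}
\end{enumerate}
If the $d$ upper tails have the same function $Q$, then $T>\Gamma$ can be replaced by $T>1$ in (ii).
\end{theorem}

When all directions are modelled, the constraints \eqref{eq:face} remove the freedom in the constants $\gamma_j$. This gives our main result.

\begin{theorem}[All directions]\label{thm:sphere}
Under (B1) and (B2), the SPAR model is $T$-accurate on $\U$ for every $T>1$ if and only if one of the following holds.
\begin{enumerate}[(I)]
\item All $2d$ tails are of exponential type.
\item All $2d$ tails are long, with asymptotically equivalent functions $\Lambda$ and index $\xi_m\ge0$, and
\[g(\by)=(1+d\xi_m)\|\by\|_\infty-\xi_m\|\by\|_1.\]
\item All $2d$ tails are short, with asymptotically equivalent functions $\Lambda$ and index $\xi_m\le0$, and
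\[g(\by)=(1+\xi_m)\|\by\|_\infty-\xi_m\|\by\|_1.\]
\end{enumerate}
Accuracy for a single $T>\Gamma$ already implies one of (I)--(III). So does accuracy for a single $T>1$, if all $2d$ tails have the same function $Q$. In each case, accuracy is attained with a shape parameter that does not depend on the angle and a scale parameter that is continuous in the angle.
\end{theorem}

None of the three conditions changes when the origin is moved to another interior point. Two further consequences are worth recording.

\begin{corollary}[Necessity of Laplace-type tails]\label{cor:unique}
Suppose that $g$ is not one of the functions in (II) and (III). Then the SPAR model is $T$-accurate on $\U$ for every $T>1$ if and only if $-\log f_j(x)$ and $-\log f_j(-x)$ are in $RV_1$ for every $j$.
\end{corollary}

\begin{corollary}[No method of fitting can compensate]\label{cor:fit}
Suppose that none of (I)--(III) holds, and fix $T>\Gamma$ and $B<\infty$. There is $\delta>0$ such that the following is true for infinitely many $n$. Every SPAR model with shapes bounded by $B$, and with thresholds at most $\mu_{\log n}(\bw)$, misstates $p$ or $S$ by a factor of at least $n^\delta$ somewhere in $\D(\log n,T)$.
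\end{corollary}

On long-tailed margins, the rays responsible for failure lie very close to the coordinate hyperplanes. They cannot be ignored, because they pass through the points where the variables are extreme to different degrees, such as those with marginal exceedance probabilities $n^{-1}$ and $n^{-1/2}$.

\subsection{Examples}
The gauges below are standard (Nolde and Wadsworth, 2022; Mackay and Jonathan, 2023). In this subsection, `accurate' means $T$-accurate for every $T>1$.

\begin{example}[Arbitrary gauges]
Let $g$ be continuous and positively homogeneous, and let it satisfy \eqref{eq:face}. If $f_{\bX}\propto e^{-g}$, then $-\log f_j(x)\sim|x|$ by Laplace's method. Hence $\psi_j(x)\sim x$ and $\log\psi_j'(x)=o(|x|)$, so the copula has gauge $g$. Every admissible gauge therefore occurs in case (I).\hfill$\blacksquare$
\end{example}

\begin{example}[Gaussian copula]
For a non-singular correlation matrix $\Sigma$ we have $g(\by)=\mathbf{q}^\top\Sigma^{-1}\mathbf{q}$, where $q_j=\operatorname{sgn}(y_j)|y_j|^{1/2}$. Unless $\Sigma$ is the identity, this is not piecewise linear, so Corollary \ref{cor:unique} applies. Thus one Gaussian copula is enough to force Laplace-type tails. In particular, the model is not accurate for the multivariate normal distribution on its own margins, although the radius and angle are independent in suitable coordinates.\hfill$\blacksquare$
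\end{example}

\begin{example}[t copula]
With $\nu$ degrees of freedom, $g=(1+d/\nu)\|\cdot\|_\infty-\|\cdot\|_1/\nu$ for every non-singular correlation matrix. The model is accurate on $\U$ exactly when all tails are of exponential type, or all are long with index $1/\nu$.\hfill$\blacksquare$
\end{example}

\begin{example}[Logistic and Joe copulas]
For $d=2$ and dependence parameter $\alpha>1$, both copulas have $g(\by)=\alpha\max(y_1,y_2)-(\alpha-1)\min(y_1,y_2)$ in the positive quadrant. This is \eqref{eq:rigid} with $\gamma_j=\alpha$ and $\eta=1-1/\alpha$. Long upper tails therefore give accuracy on $\U^+$ exactly when their index is $\alpha-1$. For standard Pareto upper tails, this singles out $\alpha=2$.\hfill$\blacksquare$
\end{example}

\begin{example}[Short tails]
Let $f_{\bX}(\bx)\propto(1-\|\bx\|_\infty)^\beta$ on $(-1,1)^d$, with $\beta>-1$. The ratio $f_j(x)/(1-|x|)^\beta$ is bounded away from zero and infinity, and substitution shows that (III) holds with $\xi_m=-1/(1+\beta)$. The case $\beta=0$ is the independence copula, with $g=\|\cdot\|_1$. For independent variables, the model is therefore accurate on $\U$ exactly when all tails are of exponential type, or all are short with index $-1$.\hfill$\blacksquare$
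\end{example}

\subsection{The assumption on the copula}
Assumption (B2) is close to being necessary for accuracy on Laplace margins, at least when the log-density has linear order.

\begin{proposition}\label{prop:conv}
Let $\bX=\bY$ have standard Laplace margins and a continuous positive density. In place of (B2), assume that $-\log f_{\bY}(\by)/\|\by\|_\infty$ stays in a compact subset of $(0,\infty)$ for large $\|\by\|_\infty$. Then the SPAR model is $T$-accurate on $\U$ for every $T>1$ if and only if
\begin{equation}\label{eq:rv}
\frac{\log f_{\bY}(t\by)}{\log f_{\bY}(\by)}\to t,\qquad\|\by\|_\infty\to\infty,
\end{equation}
locally uniformly in $t>0$.
\end{proposition}

\section{Discussion and conclusions}\label{sec:disc}
\subsection{Main findings}
For copulas with a finite continuous gauge, and an interior origin, we have found all the margins on which GP tails with bounded shape can extrapolate in every direction on the logarithmic scale. Exponential-type tails always succeed. Long and short tails succeed only when the gauge is a particular function of their index. Mixtures of types never succeed, and neither do tails of any other kind. Within this setting, the recommendation of Laplace margins cannot be improved, except by the freedom of regular variation.

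\subsection{Implications for statistical inference}
Corollary \ref{cor:fit} concerns the model class, so it applies to every estimator that returns a SPAR density with bounded shape. A more flexible dependence of the parameters on angle cannot replace a transformation of the margins. Fitting on the original scale, as considered by Mackay and Jonathan (2023), is accurate under our assumptions only in cases (I)--(III). On the other hand, the transformation need not be exact for the model to be accurate on the transformed scale. It is enough that it produces tails of exponential type. We have not considered how the transformation or the GP parameters should be estimated.

\subsection{Future work}
Our criterion concerns logarithms. It does not give small relative errors, and its failure does not contradict the convergence to a GP limit at a fixed angle. Assumption (B2) excludes the H\"usler--Reiss copula and copulas without full support. Assumption (B1) excludes an origin at a corner of the support. In these cases the classification remains open.

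\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Balkema, A.A., Embrechts, P. and Nolde, N. (2010). Meta densities and the shape of their sample clouds. \emph{J. Multivariate Anal.} 101, 1738--1754.

Balkema, G. and Nolde, N. (2010). Asymptotic independence for unimodal densities. \emph{Adv. Appl. Probab.} 42, 411--432.

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.

de Valk, C. (2016a). Approximation of high quantiles from intermediate quantiles. \emph{Extremes} 19, 661--686.

de Valk, C. (2016b). Approximation and estimation of very small probabilities of multivariate extreme events. \emph{Extremes} 19, 687--717.

Mackay, E. and Jonathan, P. (2023). Modelling multivariate extremes through angular-radial decomposition of the density function. arXiv:2310.12711.

Mackay, E., Richards, J. and Jonathan, P. (2026). Diagnostic tools for extreme value regression models. arXiv:2606.02676.

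Murphy-Barltrop, C.J.R., Richards, J., Poschlod, B., Sasse, A. and Zscheischler, J. (2026). Exploring climate change effects on concurrent floods and concurrent droughts via statistical deep learning. arXiv:2604.21647.

Nolde, N. and Wadsworth, J.L. (2022). Linking representations for multivariate extremes via a limit set. \emph{Adv. Appl. Probab.} 54, 688--717.

Papastathopoulos, I., de Monte, L., Campbell, R. and Rue, H. (2023). Statistical inference for radially-stable generalized Pareto distributions and return level-sets in geometric extremes. arXiv:2310.06130.

Wadsworth, J.L. and Campbell, R. (2024). Statistical inference for multivariate extremes via a geometric approach. \emph{J. R. Stat. Soc. B} 86, 1243--1265.

Wadsworth, J.L., Tawn, J.A., Davison, A.C. and Elton, D.M. (2017). Modelling across extremal dependence classes. \emph{J. R. Stat. Soc. B} 79, 149--175.
\par\endgroup

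\appendix
\renewcommand{\theequation}{\thesection.\arabic{equation}}
\setcounter{equation}{0}
\section{Proofs}\label{app}
\subsection*{Preliminaries}
We use three standard facts about a monotone function $h\in RV_1$ (Bingham et al., 1987, Section 1.5). The convergence $h(tL)/h(L)\to t$ is uniform for bounded $t$. The inverse of $h$ is in $RV_1$. Finally, $h(L)=L^{1+o(1)}$, and $h(tL)\ge t^{1/2}h(L)/2$ for all $t\ge1$ and large $L$.

For a GP tail put $\hat K=-\log\hat S$. Since $\hat S/\hat p=\sigma+\xi(r-\mu)$, there is a constant $C>0$ such that
\begin{equation}\label{eq:gp}
\frac{\hat S}{\hat p}=Ce^{\xi\hat K},\qquad-\log\hat p=(1+\xi)\hat K+\log C,\qquad r'-r=C\int_{\hat K(r)}^{\hat K(r')}e^{\xi u}\,du.
\end{equation}
If $a'-a$ is bounded away from zero, moving $a$ and $a'$ by $o(1)$ changes $\log\int_a^{a'}e^{cu}du$ by $o(1+|c|)$, uniformly in $c\in\mathbb{R}$. The integrals of $e^{cu}$ over two adjacent intervals of length $\delta$ have ratio $e^{c\delta}$.

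Suppose that each upper tail has one of the three types. Let $\bx\in[0,\infty)^d$ have level $O(L)$, and put $t_j=\max(\psi_j(x_j),0)/L$. By (B2) and Definition \ref{def:type}, uniformly in such $\bx$,
\begin{equation}\label{eq:dens}
-\log f_{\bX}(\bx)=Lg(\mathbf{t})+\sum_{j=1}^d\Lambda_j(L)\,t_j+o(L).
\end{equation}

\subsection*{Proof of Proposition \ref{prop:axis}}
Parametrise the half-axis by $r=Q(y)$. Put $\gamma=g(\be)$, and let $K(y)=-\log S$ and $M(y)=S/p$, evaluated at $Q(y)$. Accuracy implies that $S$ is finite, so $K$ is continuously differentiable, strictly increasing and unbounded. By (B2),
\begin{equation}\label{eq:ode}
K'(y)e^{-K(y)}=Q(y)^{d-1}e^{-\gamma y+o(y)},\qquad Q'(y)=M(y)K'(y).
\end{equation}

\emph{Step 1: $K(y)$ is of order $y$.} By \eqref{eq:acc} and \eqref{eq:gp}, for some $|\xi|\le B$ the function $\log M-\xi K$ varies by $o(L)$ on $[L,TL]$. Fix a large $y_0$, and add these estimates over a geometric sequence of intervals. As $y'\to\infty$, uniformly in $y\in[y_0,y']$, we obtain
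\begin{equation}\label{eq:mills}
|\log M(y')-\log M(y)|\le B\,(K(y')-K(y))+o(y').
\end{equation}
Taking $y=y_0$ and integrating $Q'=MK'$ gives $\log Q(y)\le(B+1)K(y)+o(y)$. Put $B'=1+(d-1)(B+1)$. Then \eqref{eq:ode} gives $K'e^{-B'K}\le e^{-\gamma y+o(y)}$, and integration over $(y,\infty)$ yields $K(y)\ge\gamma y/B'-o(y)$. Since $Q$ is bounded below, integration of \eqref{eq:ode} also gives $K(y)\le\gamma y+o(y)$.

\emph{Step 2: passage to the radial quantile function.} Let $U=Q\circ K^{-1}$, so that $U'(K(y))=M(y)$. By Step 1, \eqref{eq:mills} becomes
\begin{equation}\label{eq:millsU}
|\log U'(k')-\log U'(k)|\le B(k'-k)+o(k'),\qquad k\le k'.
\end{equation}
As $U(k)\ge\int_{k-1}^kU'$, this implies $U'(k)\le U(k)e^{o(k)}$. Integrating over $[k,k']$ then gives
\begin{equation}\label{eq:growth}
0\le\log U(k')-\log U(k)\le(B+1)(k'-k)+o(k').
\end{equation}
Divide the first equation in \eqref{eq:ode} by $Q^{d-1}$ and integrate, to get $\int_{K(y)}^\infty U(k)^{1-d}e^{-k}dk=e^{-\gamma y+o(y)}$. By \eqref{eq:growth}, the integral is $U(K(y))^{1-d}e^{-K(y)+o(y)}$. Hence
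\begin{equation}\label{eq:yK}
\gamma y=K(y)+(d-1)\log U(K(y))+o(y).
\end{equation}
Equations \eqref{eq:growth} and \eqref{eq:yK} give $K(TL)-K(L)\ge\gamma(T-1)L/B'-o(L)$. So there is $\lambda>1$ such that $[k,\lambda^2k]\subseteq K([L,TL])$ whenever $k=K(L)$ is large.

Let $\xi$ be the shape of the GP tail fitted on $[L,TL]$, and put $c_k=\xi k$. That tail satisfies $\hat K(U(tk))=k(t+o(1))$ uniformly for $t\in[1,\lambda^2]$. By \eqref{eq:gp}, there are constants $A_k$ such that
\begin{equation}\label{eq:incr}
\log\big(U(t'k)-U(tk)\big)=A_k+\log\int_t^{t'}e^{c_ku}\,du+o(1+|c_k|),
\end{equation}
uniformly over $1\le t<t'\le\lambda^2$ with $t'-t$ bounded away from zero.

\emph{Step 3: three possibilities for $U$.} Let $s\in[1,\lambda]$. The interval $[\lambda k,\lambda^2k]$ is covered by \eqref{eq:incr} both for $k$ and for $sk$. Compute in these two ways the ratio of the increments of $U$ over its two halves. This gives
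\[
c_{sk}=s\,c_k+o(1+|c_k|),\qquad\text{uniformly in }s\in[1,\lambda].
\]
Suppose that $c_k$ does not tend to zero, so that $|c_k|\ge\varepsilon$ for some $\varepsilon>0$ and arbitrarily large $k$. Starting from a sufficiently large such $k$, the sequence $c_{\lambda^ik}$ keeps its sign and grows geometrically in modulus. The uniformity in $s$ then shows that $c_k\to+\infty$ or $c_k\to-\infty$, and that $c_{sk}/c_k\to s$.

Put $\Delta(k)=U(\lambda k)-U(k)$. We use the following consequence of geometric summation. If $\varphi$ is locally bounded and $\varphi(\lambda k)-\varphi(k)\sim h(k)$, where $|h(k)|\to\infty$ and $h(\lambda k)/h(k)\to\lambda$, then $\varphi(k)\sim h(k)/(\lambda-1)$.
\begin{itemize}
\item If $c_k\to0$, then \eqref{eq:incr} gives $\Delta(sk)/\Delta(k)\to s$ for $s\in[1,\lambda]$. So $\Delta\in RV_1$ and $U\sim\Delta/(\lambda-1)\in RV_1$. Put $\Lambda_U=0$.
\item If $c_k\to+\infty$, then $\log\Delta(\lambda k)-\log\Delta(k)\sim(\lambda^2-\lambda)c_k$. So $\log\Delta(k)\sim\lambda c_k$ and $U(\lambda k)\sim\Delta(k)$. Hence $\Lambda_U:=\log U\sim c_k$, and $\Lambda_U\in RV_1$.
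\item If $c_k\to-\infty$, then $\log\Delta(\lambda k)-\log\Delta(k)\sim(\lambda-1)c_k$. So $\log\Delta(k)\sim c_k$, $b<\infty$ and $b-U(k)\sim\Delta(k)$. Hence $\Lambda_U:=\log(b-U)\sim c_k$, and $-\Lambda_U\in RV_1$.
\end{itemize}
In each case $\Lambda_U(k)=O(k)$, since $|c_k|\le Bk$. For fixed $\varepsilon\in(0,1)$, the quantity $\log(U(k+\varepsilon k)-U(k))$ equals $\Lambda_U(k)+O(\varepsilon k)+o(k)$. By \eqref{eq:millsU}, it also equals $\log U'(k)+O(\varepsilon k)+o(k)$. Letting $\varepsilon\to0$ gives $\log U'(k)=\Lambda_U(k)+o(k)$.

\emph{Step 4: return to $Q$.} In all three cases, $k+(d-1)\log U(k)$ is in $RV_1$. By \eqref{eq:yK}, $K^{-1}\in RV_1$, and so $K\in RV_1$. Equations \eqref{eq:ode} and \eqref{eq:yK} give $\log K'(y)=o(y)$. Therefore $Q=U\circ K$ satisfies Definition \ref{def:type} with $\Lambda=\Lambda_U\circ K$. For a long tail, \eqref{eq:yK} reads $(d-1)\Lambda(y)=\gamma y-K(y)+o(y)$, and Step 1 gives the last claim.

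\subsection*{Proof of Lemma \ref{lem:prof}}
We first treat (a), without using the bound on the shapes, and with an arbitrary positive sequence $N_n$ in place of $L_n$. The function $k$ is non-decreasing. Put $c_n=\xi_nN_n$. By \eqref{eq:gp}, whenever $k(t)<k(t')$,
\begin{equation}\label{eq:inc2}
\log(r_n(t')-r_n(t))=A_n'+\log\int_{k(t)}^{k(t')}e^{c_nu}\,du+o(1+|c_n|),
\end{equation}
with $A_n'$ independent of $t$ and $t'$. Choose $t_1<t_2<t_3$ with $k(t_3)-k(t_2)=k(t_2)-k(t_1)=\delta>0$. Then
\[
\log\frac{r_n(t_3)-r_n(t_2)}{r_n(t_2)-r_n(t_1)}=\delta c_n+o(1+|c_n|).
\]
The left side is $O(1)$ in case (E). It is $\Lambda_n(t_3-t_2+o(1))$ in case (L), and $\Lambda_n(t_2-t_1+o(1))$ in case (S). So $c_n$ is bounded in case (E), and $c_n/\Lambda_n$ has a limit $\rho\in(0,\infty)$ otherwise.

In case (L), take $t$ to be the left end of $J$ in \eqref{eq:inc2}. For every $t'$ with $k(t')>\min k$, we get $\Lambda_n(t'+o(1))=A_n''+c_n(k(t')+o(1))$. Hence $k$ is affine on this set, with slope $1/\rho$. In case (S), take $t'$ to be the right end of $J$. The same argument applies to every $t$ with $k(t)<\max k$.

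For (b), note that $1+\xi_n\ne0$ for large $n$, since $k$ is not constant. It suffices to consider a subsequence on which $1+\xi_n$ has a fixed sign. By \eqref{eq:gp}, (a) then holds with $N_n=L_n/|1+\xi_n|$ and the function $\pm k$. In case (L) we get $c_n\to\infty$, so $\xi_n>0$. In the other cases $c_n=o(L_n)$, so $\xi_n\to0$. Either way, $1+\xi_n$ stays in a compact subset of $(0,\infty)$, and the conclusions follow.

\subsection*{Proof of Proposition \ref{prop:mix}}
Each upper tail has a type, by Proposition \ref{prop:axis}. Suppose that the conclusion fails. After relabelling, there is a sequence $L=L_n\to\infty$ along which one of the following holds, where $\Lambda_j$ stands for $\Lambda_j(L)$.
\begin{enumerate}[(i)]
\item Tail 1 is long. Tail 2 is exponential, or is long with $\Lambda_2=o(\Lambda_1)$.
\item Tail 2 is short. Tail 1 is long, exponential, or short with $\Lambda_1=o(\Lambda_2)$.
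\end{enumerate}
We may assume that $\Lambda_1/L\to\eta_1$. In all cases $\eta_1\ge0$, and $\eta_1=0$ unless tail 1 is long. Consider the ray in the $(x_1,x_2)$-plane through $(Q_1(L),Q_2(L))$ in case (i), and through $(Q_1(L),b_2)$ in case (ii). The radius is a constant multiple of both $x_1$ and $x_2$.

\emph{First stretch.} Let $x_1=Q_1(tL)$, with $t$ in a compact subinterval of $(0,1)$. We claim that $\psi_2(x_2)=o(L)$. In case (i), $x_2=Q_2(L)\exp(-(1-t+o(1))\Lambda_1)\to0$, because $\log Q_2(L)=o(\Lambda_1)$. In case (ii), $x_2/b_2=Q_1(tL)/Q_1(L)$. This tends to $0$ if tail 1 is long, and to $t$ if it is exponential. If it is short, then $\log(b_2-x_2)=\Lambda_1(t+o(1))=o(\Lambda_2)$. The claim follows.

By \eqref{eq:dens}, on this stretch
\[
-\log p=C_n+L\big(\gamma_1-(d-2)\eta_1\big)t+o(L).
\]
The slope is positive by Proposition \ref{prop:axis}. Lemma \ref{lem:prof}(b) shows that the shape $\xi_n$ of any GP tail accurate on this stretch has $\xi_nL$ of the sign and order of $\Lambda_1$. For an exponential tail, we mean by this that $\xi_nL$ is bounded.

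\emph{Second stretch.} Let $x_2=Q_2(sL)$, with $s\in[s_0,s_1]$. Here $\Gamma<s_1<T$, and $s_0>0$ is so small that $g(\be_1+s_0\be_2)<s_1$. We claim that $\psi_1(x_1)=L+o(L)$. In case (i), $\log x_1=\Lambda_1+\log(Q_2(sL)/Q_2(L))=\Lambda_1(1+o(1))$. In case (ii), $x_1=Q_1(L)\{1-\exp(\Lambda_2(s+o(1)))\}$. This suffices if tail 1 is long or exponential. If it is short, the same formula gives $b_1-x_1=e^{\Lambda_1}(1+o(1))$. In case (ii) the claim holds uniformly from $s=s_0$ to the end of the ray, by monotonicity.

In case (i), both $\Lambda_2$ and the variation of $\log r$ over the stretch are $o(L)$. So \eqref{eq:dens} gives
\[
-\log p=C_n+Lg(\be_1+s\be_2)+o(L).
\]
In case (ii), integrate $p$ using $y_2=\psi_2(x_2)$ as the variable. The factor $r^{d-1}\psi_1'(x_1)$ is constant up to $e^{o(L)}$. By (B2), the bound $g\ge\|\cdot\|_\infty$ and Laplace's method,
\[
-\log S=C_n+L\inf_{s'\ge s}g(\be_1+s'\be_2)+o(L).
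\]
Both profiles are continuous in $s$. Each is less than $s_1$ at $s_0$ and at least $s_1$ at $s_1$, so neither is constant. By Lemma \ref{lem:prof}, any GP tail accurate on this stretch has $\xi_nL$ of the sign and order of $\Lambda_2$.

Finally, choose $\lambda<1$ with $\lambda T>s_1$, and take the first stretch inside $\lambda<t<1$. Both stretches then lie in $\D(\lambda L,T)$, so one GP tail is accurate on both. The two conclusions about its shape contradict (i) and (ii).

\subsection*{Proof of Theorem \ref{thm:orthant}}
Clearly (i) implies (ii).

\emph{(ii) implies (iii).} By Propositions \ref{prop:axis} and \ref{prop:mix}, the upper tails have the same type, with bounded ratios $\Lambda_i/\Lambda_j$ if they are long or short. When the functions $Q$ coincide, Proposition \ref{prop:mix} is not needed. The rest of the argument uses only $T>1$.

Suppose that the tails are long or short, and put $\Lambda=\Lambda_1/\gamma_1$. Every sequence of levels tending to infinity has a subsequence $L=L_n$ along which $\Lambda_i(L)/\Lambda(L)\to a_i\in(0,\infty)$ and $\Lambda(L)/L\to\eta$. Write $\Lambda$ for $\Lambda(L)$, and $\bv/\ba$ for the vector with components $v_i/a_i$. We will show that, if $\bv\in(0,\infty)^d$ has a unique largest component $v_j$, then
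\begin{equation}\label{eq:goal}
g(\bv/\ba)=(\gamma_j/a_j+\eta)\,v_j-\eta\sum_{i=1}^dv_i.
\end{equation}
By continuity at $\bv=(1,\dots,1)$, the ratio $\gamma_j/a_j$ is then independent of $j$. It equals $\gamma_1/a_1=1$, so $a_j=\gamma_j$ and \eqref{eq:rigid} holds. For small $\varepsilon>0$ we get $g(\be_1+\varepsilon\be_2)=\gamma_1-\eta\gamma_2\varepsilon$, so $g$ also determines $\eta$. The limits therefore do not depend on the subsequence, which proves (iii).

Each ray used below has a parameter $u>0$, and $\psi(\bx)/L\to\bv(u)/\ba$ along it, locally uniformly in $u$, for a continuous non-zero path $\bv(u)$. Every $u>0$ thus has a compact neighbourhood that lies in a single shell $\D(\lambda L,T)$ for large $n$. We apply Lemma \ref{lem:prof} on such neighbourhoods.

For long tails, put $s_i=v_j-v_i$, and take the ray $x_i=\exp(\Lambda(u-s_i))$. Then $v_i(u)=\max(u-s_i,0)$ and $\log r=\Lambda(u+o(1))$. By \eqref{eq:dens}, $-\log p=L(k(u)+o(1))$, where
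\[
k(u)=g(\bv(u)/\ba)+\eta\sum_{i=1}^dv_i(u)-(d-1)\eta u.
\]
For small $u$ we have $k(u)=(\gamma_j/a_j-(d-2)\eta)u$, and the slope is positive by Proposition \ref{prop:axis}. Let $(0,u_0)$ be the largest interval on which this formula holds, and suppose that $u_0<\infty$. On a neighbourhood of $u_0$, case (L) of Lemma \ref{lem:prof}(b) shows that $k$ is affine wherever it exceeds its minimum. It is strictly increasing to the left of $u_0$, so it is affine on the whole neighbourhood. This contradicts the choice of $u_0$. The formula therefore holds for all $u$, and $u=v_j$ gives \eqref{eq:goal}.

For short tails $\Lambda<0$, and we take the ray
\[
x_j=b_j(1-e^{\Lambda u}),\qquad x_i=b_i(1-e^{\Lambda v_i})(1-e^{\Lambda u}),\quad i\ne j.
\]
Then $v_j(u)=u$ and $v_i(u)=\min(u,v_i)$. The radius is $r_F(1-e^{\Lambda u})$, where $r_F$ is the end of the ray. By \eqref{eq:dens}, $-\log(p\,dr/du)=L(m(u)+o(1))$, where
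\[
m(u)=g(\bv(u)/\ba)+\eta\sum_{i\ne j}v_i(u).
\]
For large $u$ the coordinates $i\ne j$ are frozen, and the remaining mass is bounded by integrating $f_{\bY}$ over $y_j$, as in the previous proof. Laplace's method gives $-\log S=L(k(u)+o(1))$, with $k(u)=\inf_{u'\ge u}m(u')$. This function is continuous, non-decreasing and unbounded.

Suppose that $k$ is constant on some interval, and let $u_0<\infty$ be the right end of the maximal such interval. Near $u_0$, the function $k$ is not constant, but it is flat on part of the set where it is below its maximum. This contradicts case (S) of Lemma \ref{lem:prof}(a). So $k$ is strictly increasing, which forces $k=m$. By the same lemma it is locally affine, and hence affine. Since $m(0+)=0$ and $m(u)/u\to\gamma_j/a_j$ as $u\to\infty$, we have $m(u)=\gamma_ju/a_j$. Taking $u=v_j$ gives \eqref{eq:goal}.

\emph{(iii) implies (i).} Fix $T$, and write $\mu=\mu_L(\bw)$. All estimates below are uniform in $\bw\in\U^+$.

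Suppose first that the tails are exponential. Put $G=g(\psi(\mu\bw))$, which is of order $L$. Since $\psi_j\in RV_1$, we have $\psi(t\mu\bw)=t\psi(\mu\bw)+o(L)$ for bounded $t\ge1$. The shell therefore corresponds to $1\le t\le T+o(1)$. As $\log\mu=o(L)$, equation \eqref{eq:dens} gives
\[
-\log p(t\mu,\bw)=tG+o(L)
\]
for bounded $t\ge1$. For all $t\ge1$ and large $L$, the level of $t\mu\bw$ is at least $t^{1/2}L/2$, so $p(t\mu,\bw)\le\exp(-t^{1/2}L/4)$. Integration gives $-\log S(t\mu,\bw)=tG+o(L)$. The GP tail with $A=S(\mu,\bw)$, $\xi=0$ and $\sigma=\mu/G$ now satisfies \eqref{eq:acc}.

Suppose next that the tails are long or short, and let $\Lambda=\Lambda_1/\gamma_1$. Put $\delta(r)=r$ for long tails. For short tails put $\delta(r)=r_F(\bw)-r$, where $r_F(\bw)$ is the end of the ray, and note that $\delta/r_F=\min_j(1-x_j/b_j)$. Let $V=\max_j\gamma_j\psi_j(x_j)$, which is comparable to the level. Let $\kappa=1-(d-1)\max(\eta,0)$. This is positive, because for $\eta>0$ it is the value of $g$ at $(1/\gamma_1,\dots,1/\gamma_d)$.

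By \eqref{eq:dens} and \eqref{eq:rigid}, $-\log f_{\bX}=(1+\eta)V+o(V)$ as $V\to\infty$. Since the functions $\Lambda_j/\gamma_j$ are equivalent, $\log\delta\sim\Lambda(V)$. Combining these gives $-\log(\delta p)=\kappa V+o(V)$. Integration with respect to $|\log\delta|$ then gives $-\log S=\kappa V+o(V)$. Define
\[
\xi=\frac{\Lambda(L)}{\kappa L},\qquad\hat S(r)=S(\mu,\bw)\left(\frac{\delta(r)}{\delta(\mu)}\right)^{-1/\xi}.
\]
This is a GP tail with bounded shape $\xi$ and scale $|\xi|\delta(\mu)$. On the shell $\Lambda(V)=\Lambda(L)(V/L+o(1))$, so $-\log\hat S=\kappa V+o(L)$. Finally, $\delta\hat p=\hat S/|\xi|$ and $\log|\xi|=o(L)$. Hence \eqref{eq:acc} holds.

\subsection*{Proof of Theorem \ref{thm:sphere}}
Suppose that the model is accurate for one of the stated values of $T$, and apply Theorem \ref{thm:orthant} in every orthant. Any two tails of different variables belong to a common orthant. As $d\ge2$, all $2d$ tails therefore have the same type.

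Suppose that they are long or short, and write $\gamma_{j,\pm}=g(\pm\be_j)$. The $2d$ functions $\Lambda_{j,\pm}/\gamma_{j,\pm}$ are equivalent, and $\eta$ is the same in all orthants. With $v_j=\gamma_{j,\pm}|y_j|$, according to the sign of $y_j$, we have
\[
g(\by)=(1+\eta)\max_jv_j-\eta\sum_jv_j,\qquad\by\in\mathbb{R}^d.
\]
For long tails $\eta\ge0$, so $g\ge(1-(d-1)\eta)\max_jv_j$, with equality when all the $v_j$ are equal. By \eqref{eq:face}, $(1-(d-1)\eta)\gamma_{j,\pm}=1$ for every tail. The $\gamma_{j,\pm}$ thus have a common value $\gamma$. With $\xi_m=\gamma\eta$ we obtain $\gamma=1+(d-1)\xi_m$, which gives (II). For short tails $\eta\le0$, so $g\ge\max_jv_j$, with equality on the axes. By \eqref{eq:face} all the $\gamma_{j,\pm}$ equal one, which gives (III) with $\xi_m=\eta$.

Conversely, each of (I)--(III) implies condition (iii) of Theorem \ref{thm:orthant} in every orthant. The same function $\Lambda$ can be used in all orthants. The GP tails constructed in the previous proof then have a shape that is independent of $\bw$, and a scale that is continuous in $\bw$.

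\subsection*{Proofs of Corollaries \ref{cor:unique} and \ref{cor:fit}}
Corollary \ref{cor:unique} follows from Theorem \ref{thm:sphere} and the remark after Definition \ref{def:type}.

For Corollary \ref{cor:fit}, choose $T'\in(\Gamma,T)$. The model is not $T'$-accurate. So there are $\delta>0$ and $L_i\to\infty$ such that every choice of GP tails with shapes bounded by $B$ has error greater than $2\delta L_i$ in \eqref{eq:acc} on $\D(L_i,T')$. With $n_i=\lfloor e^{L_i}\rfloor$, this shell lies in $\D(\log n_i,T)$ for large $i$. A GP tail with a lower threshold either vanishes on the shell or restricts to a GP tail with the same shape. One of the two terms in \eqref{eq:acc} is therefore at least $\delta\log n_i$ at some point.

\subsection*{Proof of Proposition \ref{prop:conv}}
If \eqref{eq:rv} holds, the argument for exponential tails in the proof of Theorem \ref{thm:orthant} applies with $G=-\log f_{\bY}(\mu\bw)$. The assumed linear lower bound on $-\log f_{\bY}$ controls the distant part of the integral defining $S$.

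Conversely, assume accuracy for every $T$, and take any sequence $\by_n$ with $L_n=\|\by_n\|_\infty\to\infty$. Parametrise the ray through $\by_n$ by $t\by_n$. Choose $T_n\to\infty$ so slowly that there are GP tails with error $o(L_n)$ for $T_n^{-1}\le t\le T_n$. Let $k_n(t)$ be the value of $\hat K/L_n$ at $t\by_n$. The assumed bounds on $f_{\bY}$ give a constant $C\ge1$ such that $t/C-o(1)\le k_n(t)\le Ct+o(1)$, locally uniformly in $t>0$.

By \eqref{eq:gp}, the inverse of $k_n$ has the form $t_n(k)=\alpha_n+\beta_n\int_0^ke^{c_nu}du$, with $\beta_n>0$. The increments of $t_n$ over $[1,4C^2]$ and $[4C^2,16C^4]$ are bounded away from zero and infinity. Hence $c_n$, $\alpha_n$ and $\log\beta_n$ are bounded. Any subsequential limit of $t_n$ lies between $k/C$ and $Ck$ for all $k>0$. This forces $c_n\to0$ and $\alpha_n\to0$.

Along a subsequence on which $\beta_n\to\beta$, we therefore have $k_n(t)\to t/\beta$, and $\log(\hat S/\hat p)=\log(dr/d\hat K)=O(1)$. It follows that $-\log f_{\bY}(t\by_n)=L_nt/\beta+o(L_n)$, locally uniformly in $t$. Every sequence $\by_n$ has such a subsequence, which proves \eqref{eq:rv}.

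\end{document}
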